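\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\BB}{\mathbb B}
\newcommand{\VV}{\mathbb V}
\newcommand{\cA}{\mathcal A}
\newcommand{\mse}{\mathrm{MSE}_i}
\newcommand{\awnn}{\textsf{AWNN}}
\newcommand{\nvnn}{\textsf{NVNN}}

\title{Nearest Neighbors without Distance Estimates:\\
Optimal Row-wise Matrix Completion for Every Donor Pattern}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

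\begin{abstract}
This note strengthens the row-wise guarantee of Sadhukhan, Paul and Dwivedi for adaptively weighted nearest neighbors (\awnn). Their bound has a logarithmic factor in its variance, and it pays for the error $\zeta$ of the estimated row distances, which is of order $m^{-1/2}$ even when all $m$ columns are observed. We construct an estimator that uses neither distance estimates nor the noise variance. The matrix may be any bounded matrix. The target row is sampled at random, and the other rows, the donors, may have any pattern of missing entries. Up to a constant factor, the estimator matches the bias--variance bound of the best nearest neighbor weights, without the logarithm and with a remainder that scales like $\zeta^2$ instead of $\zeta$. We also show that the minimax risk for each donor pattern is, up to constants, the value of a linear program, and that the remainder cannot be avoided. The estimator does not run in polynomial time. Under the bipartite planted clique conjecture, no estimator with this guarantee does.
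\end{abstract}

\section{Introduction}

Borrowing from similar units is easy once we know which units are similar. A recommender can fill in a user's ratings from people with the same taste, and a policy analyst can impute a region's outcomes from comparable regions. In both cases similarity has to be judged from the few noisy entries that two rows share. The useful neighbors also change from column to column, because a close row is of no help where it is unobserved.

Sadhukhan, Paul and Dwivedi \cite{SPD25} handle the second difficulty with \awnn, which picks weights for each column by minimizing an estimated bias--variance bound. Their main result \cite[Theorem 2]{SPD25} bounds the mean squared error of one row, for general missingness and with no low-rank or smoothness condition. The first difficulty survives in that bound as the error $\zeta$ of the estimated distances, which no amount of averaging reduces. For a square Lipschitz model with one latent dimension, it limits the guarantee to $n^{-1/2}$, whereas the ideal neighbors give $n^{-2/3}$.

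We show that good neighbors can be used without being identified. A candidate neighborhood is tested on its own members, which together hold far more data than the target row.

\paragraph{Our Contributions}
\begin{enumerate}[label=(C\arabic*)]
\item We introduce neighbor-validated nearest neighbors (\nvnn). For every donor pattern it competes with all nearest neighbor weightings at once, including \awnn{} run on error-free distances. The bound has no distance error and no logarithm in its variance (Theorem~\ref{thm:main}). The noise level and the sampling probabilities may be unknown and unequal.
\item For every donor pattern and every list of distance bounds, we determine the minimax risk within a factor of $26$. Without knowing the bounds, \nvnn{} attains this risk up to a constant once they exceed an explicit threshold (Theorem~\ref{thm:minimax}).
\item We show that the remainder is necessary, up to logarithms in general and up to a constant for evenly covered and for random patterns (Theorem~\ref{thm:sharp} and Proposition~\ref{prop:lower}). We also give a conditional computational lower bound (Proposition~\ref{prop:hard}).
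\end{enumerate}

\paragraph{Related Work}
Nearest neighbor analyses of matrix completion, such as \cite{LSSY20,DTT22,SPD24,SPD25}, rest on estimated distances, and optimizing the weights through a bias--variance bound appears earlier in \cite{AL16}. The two-sided method of \cite{SPD24} gains from smoothness across columns, which we do not assume, but its bound also contains an $m^{-1/2}$ term. Least squares avoids that term for the error averaged over a uniformly sampled matrix with global block structure \cite{GLMZ16}. The recent entry-wise and row-wise results for non-uniform missingness in \cite{ADSS26,MTVZ26} need low-rank structure.

Without missing entries, the problem is that of estimating a mean vector with help from others. Blanchard, Fermanian and Marienwald \cite{BFM24} approach the oracle weights up to a resolution of order $m^{-1/2}$. Chakraborty and Maity \cite{CM26} find the minimax rate for known distance bounds and, at equal noise levels, adapt to it when there are $O(\sqrt m)$ donors. In both papers every donor informs every coordinate, so one set of weights serves the whole row. Our subject is the case where the weights must vary with the column.

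Several of our tools are borrowed. The aggregation routine is a version of the specialist algorithm \cite{FSSW97,BM07}, whose guarantees on subsets of the data are used in multi-task and multi-group learning \cite{KAW12,TH22}. Building candidates from untrusted data and choosing among them with a little trusted data is the plan of semi-verified and list-decodable learning \cite{CSV17,DKS18}. We write weights as averages of one-neighbor rules, as in bagging \cite{HS05}. We couple the columns by a shared random list, as in correlated rounding \cite{KT02}, and we shorten mixtures by Maurey's sampling argument \cite{Pis81}. The minimax bound follows the hardest-rectangle idea of \cite{DLM90}, and the reduction is in the style of \cite{BR13}.

\paragraph{Organization}
Section~\ref{sec:setup} gives the model and the idea behind the method. Section~\ref{sec:algo} states the algorithm and its guarantees, and Section~\ref{sec:opt} treats optimality. All proofs are in the appendix, and none relies on a result of \cite{SPD25}.

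\section{Problem set-up and Motivation}\label{sec:setup}

Let $\Theta=(\theta_{a,j})\in\mathbb R^{n\times m}$ with $n\ge2$. We see indicators $A_{a,j}\in\{0,1\}$, and we see
\[
X_{a,j}=\theta_{a,j}+\epsilon_{a,j}\qquad\text{whenever }A_{a,j}=1.
\]
Fix a target row $i$ and call the other rows \emph{donors}. Unless stated otherwise, $a$ and $b$ range over donors. Write
\[
\cA(j)=\{a\neq i:A_{a,j}=1\},\qquad m_a=\sum_jA_{a,j},\qquad
\Delta_{a,j}=\theta_{a,j}-\theta_{i,j},\qquad \rho_a=\frac1m\sum_j\Delta_{a,j}^2 .
\]
The loss is $\mse=m^{-1}\sum_j(\widehat\theta_{i,j}-\theta_{i,j})^2$. Throughout, $\delta\in(0,1)$, and $C$ is a universal constant whose value may change. If $\Theta$ is random, we condition on it.

\begin{assumption}[Bounded signal and sub-Gaussian noise]\label{as:noise}
All entries of $\Theta$ lie in $[-M,M]$ for a known $M>0$. The noise variables are independent of each other and of $A$. For some $\sigma\le M$, each satisfies $\E e^{t\epsilon}\le e^{t^2\sigma^2/2}$ for all real $t$.
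\end{assumption}

\begin{assumption}[Sampling of the target row]\label{as:target}
Given the donors' indicators, the variables $A_{i,j}$ are independent $\mathrm{Ber}(p_j)$, with $0<p\le p_j\le\Gamma p\le1$.
\end{assumption}

The condition $\sigma\le M$ can be met by enlarging $M$. The $p_j$ are unknown and may depend on $\Theta$. Uniform sampling has $\Gamma=1$. The donors' indicators, which we call the \emph{donor pattern}, are arbitrary. We treat them as fixed except under Assumption~\ref{as:random} below.

Assumption~\ref{as:target} takes the place of the hypothesis in \cite{SPD25} that accurate distance estimates are available. Some condition of this kind is needed: if a set of columns is never sampled in row $i$, we cannot choose between donors that differ only there.

\subsection{Background and early insights}

We compare with the following class of weights.

\begin{definition}[Neighbor weighting]
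A matrix $W=(w_{a,j})$ is a \emph{neighbor weighting} if each column sums to $1$ or to $0$ and
\[
w_{a,j}=A_{a,j}\,g_a(\tau_j)
\]
for some nondecreasing functions $g_a:\mathbb R\to[0,\infty)$ and some levels $\tau_j\in\mathbb R$. Its bias, variance and cover size are
\[
\BB(W)=\frac1m\sum_{a,j}w_{a,j}\Delta_{a,j}^2+\frac{M^2}m\#\{j:w_{\cdot,j}=0\},\qquad
\VV(W)=\frac{\sigma^2}m\sum_{a,j}w_{a,j}^2,\qquad
\Lambda(W)=\sum_a\|w_{a,\cdot}\|_\infty .
\]
\end{definition}

The choice $g_a(t)=(t-r_a)_+$ gives the \awnn{} weights on the donors, for any distances and any penalty. The choice $g_a(t)=r_at_+$ gives kernel and fixed-radius weights, and $g_a(t)=k^{-1}\mathbf 1\{t\ge\operatorname{rank}(a)\}$ gives $k$ nearest neighbors.

For fixed $W$, Jensen's inequality shows that the estimate $\sum_aw_{a,j}X_{a,j}$ has risk at most $\BB(W)+\VV(W)$. The cover size counts, fractionally, the donors needed to see each column \emph{once}. It equals $1$ for an average of fully observed donors, however many there are.

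In this notation, the bound stated in \cite[Theorem 2]{SPD25} for the \awnn{} weights $\widehat w$ is
\begin{equation}\label{eq:source}
\frac2m\sum_j\bar\rho_j+\frac{4\sigma^2\log(2m/\delta)}m\sum_j\frac1{K_j}
+\frac2m\sum_a\Big\{\zeta_a\|\widehat w_{a,\cdot}\|_1+16M^2\sqrt{\log(2/\delta)}\,\|\widehat w_{a,\cdot}\|_2\Big\}.
\end{equation}
Here $K_j$ is the number of neighbors used in column $j$, $\bar\rho_j$ is their mean estimated distance, and $\zeta_a$ is the error in the distance to row $a$. The empirical distance averages over about $pm_a$ shared columns, so at a fixed noise level $\zeta_a$ is of order $(pm_a)^{-1/2}$.

Validating neighborhoods on the target row meets the same barrier. Selecting $K$ fully observed donors costs about $K\log n/(pm)$, and balancing this against the variance $\sigma^2/K$ again gives a square root. However, the members of a good neighborhood also predict one another, and they hold $Km$ observations. We therefore first denoise the donors against each other. The target then needs only one denoised donor in each column. Both steps use the following routine.

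\begin{algo}[\textsc{Aggregator}]\label{alg:agg}
The input is a finite set of experts $e$ with priors $\pi_e>0$ satisfying $\sum_e\pi_e\le1$. Put $\eta=1/(80M^2)$ and $\omega_e=1$. In round $t=1,2,\dots,T$:
\begin{enumerate}[nosep]
\item Each expert gives an activity $c_{e,t}\in[0,1]$ and a forecast $f_{e,t}\in[-M,M]$.
\item Output $y_t=\sum_e\pi_e\omega_ec_{e,t}f_{e,t}\big/\sum_e\pi_e\omega_ec_{e,t}$, with $0/0=0$.
\item If the outcome $X_t$ is observed, multiply each $\omega_e$ by $\exp\big(\eta c_{e,t}\{(X_t-y_t)^2-(X_t-f_{e,t})^2\}\big)$.
\end{enumerate}
\end{algo}

\begin{proposition}\label{prop:agg}
Suppose that activities and forecasts are determined by the past, and that $X_t$ is observed with probability $p_t$ given the past. Suppose $X_t=\theta_t+\epsilon_t$ with a fixed $\theta_t\in[-M,M]$, where $\epsilon_t$ is sub-Gaussian as in Assumption~\ref{as:noise} and is independent of the past and the current observation indicator jointly. With probability at least $1-\delta$, every expert $e$ satisfies
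\[
\sum_tp_tc_{e,t}(y_t-\theta_t)^2\le3\sum_tp_tc_{e,t}(f_{e,t}-\theta_t)^2+320M^2\log\frac2{\pi_e\delta}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:agg}.

\section{Algorithm and Theoretical guarantees}\label{sec:algo}

A finite list of donors, with repetitions allowed, and an integer $s\ge1$ define a \emph{rule} $\phi$. For column $j$, delete from the list the donors outside $\cA(j)$, and let $\phi(j)$ be the $s$-th remaining term. If there is no such term, put $\phi(j)=\emptyset$. A comparison such as $\phi(j)<a$ is then false.

We identify rules that give the same map. Let $|\phi|$ be the least value of $s$ plus the length of the list, and let $\pi(\phi)=(2n)^{-|\phi|}$. Then $\sum_\phi\pi(\phi)\le\sum_{l\ge0}2^{-l}\sum_{s\ge1}(2n)^{-s}\le1$. Below, all forecasts are clipped to $[-M,M]$, and an empty average is $0$.

\begin{algo}[\nvnn]\label{alg:main}
Run \textsc{Aggregator} three times. In Steps 1 and 2, visit the entries row by row, in increasing order of the row index.
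\begin{enumerate}
\item \emph{Denoise the observed donor entries.} The rounds are the donor entries with $A_{a,j}=1$. An expert is a tuple $(N,h,\phi_1,\dots,\phi_N,\psi_1,\dots,\psi_N)$, where $N\le2n$ lies in $\{1,2,4,\dots\}$, $h\in\{1,3\}$, and the $\phi_r,\psi_r$ are rules. Its prior is $(4N)^{-1}\prod_r\pi(\phi_r)\pi(\psi_r)$. At $(a,j)$ its activity is
\[
\mathbf 1\big\{\#\{r:\phi_r(j)=a\}\ge h\big\}\cdot\Big(\frac{\#\{r:\psi_r(j)<a\}}N\Big)^2,
\]
and it forecasts the average of $X_{\psi_r(j),j}$ over the $r$ with $\psi_r(j)<a$. Call the outputs $Y_{a,j}$.

\item \emph{Complete the donor rows.} The rounds are all donor entries. An expert is a nonempty donor set $S$ of even size, with prior $(2n)^{-|S|}$. Split $S$ into its first half $S^-$ and its second half $S^+$. At $(a,j)$ the activity is $\mathbf 1\{a\in S^+\}$, and an active expert forecasts the average of $X_{b,j}$ over $b\in S^-\cap\cA(j)$. Call the outputs $Z_{a,j}$.

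\item \emph{Estimate the target row.} The rounds are the entries $(i,1),\dots,(i,m)$. There are two kinds of experts.
\begin{itemize}[nosep]
\item A triple of rules, with prior $\frac12\pi(\phi_1)\pi(\phi_2)\pi(\phi_3)$. Its activity at $j$ is $1$ if no $\phi_r(j)$ is $\emptyset$, and $0$ otherwise. With $a=\max_r\phi_r(j)$, it forecasts $Y_{a,j}$ if the maximum is attained once, and $X_{a,j}$ if it is tied.
\item A donor $a$, with prior $1/(2n)$, activity $1$ and forecast $Z_{a,j}$.
\end{itemize}
Return the outputs as $\widehat\theta_{i,1},\dots,\widehat\theta_{i,m}$.
\end{enumerate}
\end{algo}

Besides the data, the algorithm uses only $M$. It is finite, but the number of experts is at least exponential. Step 2 is needed only for Theorem~\ref{thm:sharp}(b).

\subsection{Matrix denoising}

We begin with the simplest consequence of our results. Suppose that all entries are observed. To let row $i$ serve as its own neighbor, take $\sigma$ as known, as in the theory of \cite{SPD25}. Project the output of \nvnn{} onto the Euclidean ball with center $X_{i,\cdot}$ and squared radius $2\sigma^2m+4\sigma^2\log(1/\delta)$.

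\begin{proposition}\label{prop:denoise}
Under Assumption~\ref{as:noise}, with probability at least $1-2\delta$, the projected estimate satisfies
\[
\mse\le C\min_w\Big\{\sum_{a=1}^nw_a\rho_a+\sigma^2\|w\|_2^2\Big\}+\frac{CM^2\log(2n/\delta)}m,
\]
where $w$ ranges over all probability vectors on the $n$ rows and $\rho_i=0$.
\end{proposition}

The corresponding bound in \cite[Theorem 1]{SPD25} has an extra factor $\log(2m/\delta)$ on $\sigma^2\|w\|_2^2$, and its remainder is $\max_a\zeta_a$, of order $m^{-1/2}$. See Appendix~\ref{app:cors} for the proof.

\subsection{Matrix completion}

With missing entries, different columns may use different neighborhoods of very different sizes. Our main result covers this case.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:noise} and \ref{as:target} hold, and put $\kappa_\delta=M^2p^{-1}\log^3(2nm/\delta)$. For every donor pattern, with probability at least $1-\delta$, \nvnn{} satisfies
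\begin{equation}\label{eq:main}
\mse\le C\inf_W\Big\{\Gamma\big(\BB(W)+\VV(W)\big)+\frac{\kappa_\delta}m\sum_a\|w_{a,\cdot}\|_\infty\Big\},
\end{equation}
where the infimum is over all neighbor weightings.
\end{theorem}

The proof is in Appendices~\ref{app:mix} and \ref{app:main}. There are three gains over \eqref{eq:source}.

First, $W$ may depend on $\Theta$, on $\sigma$ and on the data. Thus \eqref{eq:main} holds both for the weights that \awnn{} computes on the donors and for those it would compute from exact distances. Second, the variance has no logarithm. Third, the $\ell_1$ and $\ell_2$ norms in the remainder become an $\ell_\infty$ norm. If donor $a$ has comparable weights on its $m_a$ observed entries, then
\[
\kappa_\delta\|w_{a,\cdot}\|_\infty\asymp\frac{M^2\log^3(2nm/\delta)}{pm_a}\,\|w_{a,\cdot}\|_1 .
\]
Up to logarithms, this replaces $\zeta_a$ by $\zeta_a^2$.

In exchange, we give up the running time of \awnn{} and the explicit constant $2$ on the bias. Also, $W$ puts no weight on row $i$. When $p_j\le1/2$, that weight is unavailable in column $j$ at least half of the time in any case.

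In two common situations a single logarithm suffices. The second of them needs a random pattern.

\begin{assumption}[Independent sampling]\label{as:random}
All $nm$ indicators are independent. Their success probabilities lie in $[p,\Gamma p]\subset(0,1]$, are unknown, and may depend on $\Theta$.
\end{assumption}

\begin{theorem}\label{thm:sharp}
Let Assumption~\ref{as:noise} hold. For a given donor set $S$, each of the following bounds holds for \nvnn{} with probability at least $1-\delta$.
\begin{enumerate}[label=(\alph*)]
\item Let Assumption~\ref{as:target} hold, and suppose $|S\cap\cA(j)|\ge K\ge1$ for every $j$. If $W_S$ has uniform weights on $S\cap\cA(j)$ in column $j$, then
\[
\mse\le C\Gamma\Big\{\BB(W_S)+\frac{\sigma^2}K\Big\}+C\,\frac{|S|}K\cdot\frac{M^2\log(2n/\delta)}{pm}.
\]
\item Let Assumption~\ref{as:random} hold, and suppose $|S|=2K$ for an integer $K\ge1$. With $\rho_S=|S|^{-1}\sum_{a\in S}\rho_a$,
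\[
\mse\le C\Gamma^3\Big\{\rho_S+\frac{\sigma^2}{pK}+M^2(1-p)^K+\frac{M^2\log(2n/\delta)}{pm}\Big\}.
\]
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:sharp}. We now specialize to a model that contains the non-linear factor model of \cite{SPD25}.

\begin{assumption}[H\"older rows]\label{as:holder}
The latent factors $u_1,\dots,u_n$ are independent and uniform on $[0,1]^d$. For some $\lambda\in(0,1]$, we have $|\Delta_{a,j}|\le L\|u_a-u_i\|_\infty^\lambda$ for all $a,j$.
\end{assumption}

\begin{corollary}\label{cor:holder}
Let Assumption~\ref{as:holder} hold, read the other assumptions conditionally on $\Theta$ and the latent factors, and put $\gamma=2\lambda/(2\lambda+d)$. Each bound below holds with probability at least $1-2\delta$, with constants depending only on $L$, $M$ and $\Gamma$.
\begin{enumerate}[label=(\alph*)]
\item Let Assumptions~\ref{as:noise} and \ref{as:target} hold. Suppose that the donor pattern is independent of the latent factors, that $|\cA(j)|\ge nq$ for all $j$, and that $(nq)^\gamma\ge C\log(2m/\delta)$. Then
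\[
\mse=O\Big((nq)^{-\gamma}+\frac{\log(2n/\delta)}{pqm}\Big).
\]
\item Let Assumptions~\ref{as:noise} and \ref{as:random} hold, with $(np)^\gamma\ge C\log(2/\delta)$. Then
\[
\mse=O\Big((np)^{-\gamma}+\frac{\log(2n/\delta)}{pm}\Big).
\]
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:cors}. Corollary 2 of \cite{SPD25} obtains the nonparametric rate by assuming that the last sum in \eqref{eq:source} is negligible. Under uniform sampling $\zeta_a\asymp1/(p\sqrt m)$, so reaching the rate $r=(np)^{-\gamma}$ in that way needs $m\gtrsim(pr)^{-2}$. Part (b) needs only $m\gtrsim(pr)^{-1}\log n$. For $n=m$, $\lambda=d=1$ and fixed $p,q$, both parts improve $n^{-1/2}$ to $n^{-2/3}$.

\section{Optimality}\label{sec:opt}

Fix any donor pattern, and let $D_a(\Theta)=\sum_jA_{a,j}\Delta_{a,j}^2$. For a nonnegative vector $D=(D_a)$, define
\begin{equation}\label{eq:lp}
\Psi(D)=\frac1m\min_W\Big\{\sum_aD_a\|w_{a,\cdot}\|_\infty+\sigma^2\sum_j\|w_{\cdot,j}\|_\infty+M^2\sum_j\Big(1-\sum_aw_{a,j}\Big)_+\Big\}.
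\end{equation}
Here $W$ ranges over \emph{all} nonnegative matrices supported on the observed donor entries, so this is a linear program. For a number $t$, write $D+t=(D_a+t)$.

\begin{theorem}\label{thm:minimax}
The following hold for every donor pattern.
\begin{enumerate}[label=(\alph*)]
\item Let the noise be $N(0,\sigma^2)$ with $0<\sigma\le M$, and let the target row be sampled uniformly with $p\le1/2$. For every $D\ge0$,
\[
\frac{\Psi(D)}{13}\le\inf_{\widehat\theta}\ \sup_{\Theta\in[-M,M]^{n\times m}:\ D(\Theta)\le D}\E\,\mse\le2\Psi(D).
\]
\item Under Assumptions~\ref{as:noise} and \ref{as:target}, \nvnn{} satisfies $\mse\le C\Gamma\,\Psi(D(\Theta)+\kappa_\delta)$ with probability at least $1-\delta$. With $\kappa=M^2p^{-1}\log^3(2nm)$, it also satisfies
\[
\E\,\mse\le C\Gamma\,\Psi(D(\Theta)+\kappa).
\]
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:minimax}. The function $\Psi$ is nondecreasing, and $\Psi(tD)\le t\Psi(D)$ for $t\ge1$. In the setting of part (a), \nvnn{} is therefore minimax up to a universal constant, simultaneously for all donor patterns and all $D$ with $\min_aD_a\ge\kappa$. Per observed entry of donor $a$, this threshold is $\kappa/m_a$, which is again $\zeta_a^2$ up to logarithms. The next result shows that a remainder of this size is necessary.

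\begin{proposition}\label{prop:lower}
Take the noise and the target sampling of Theorem~\ref{thm:minimax}(a). Let $R,K,r$ be positive integers with $n-1=RK2^r$, and let $m/R$ be an integer that is at least $r/p$. There are a donor pattern of density $1/R$ and a family of matrices with the following properties. Each matrix has a neighbor weighting $W_S$ with
\[
|S|=RK,\qquad\BB(W_S)=0,\qquad\VV(W_S)=\sigma^2/K,\qquad\Lambda(W_S)=R .
\]
Yet every estimator has $\E\,\mse\ge M^2Rr/(8pm)$ on some matrix in the family. For $R=1$, the lower bound holds under any donor pattern chosen independently of the matrix.
\end{proposition}

The proof is in Appendix~\ref{app:lower}. Take $K\ge m$ and $2^r\ge\sqrt n$. Then the remainders in both parts of Theorem~\ref{thm:sharp} are sharp up to a constant, and the one in Theorem~\ref{thm:main} is sharp up to a factor $\log^2n$. In particular, a structured pattern of density $q$ can cost a factor $1/q$ more in the remainder than a random pattern.

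Finally we turn to computation. In the bipartite planted clique problem, one tests a uniformly random $n\times m$ bipartite graph against the same graph with a randomly placed complete $k_n\times k_m$ subgraph. It is conjectured that no polynomial-time test has vanishing error when $n$ and $m$ are polynomially related, $k_n=o(\sqrt n)$ and $k_m=o(\sqrt m)$ \cite[Conjecture 2.3]{BB20}.

\begin{proposition}\label{prop:hard}
Assume this conjecture. Fix $\alpha\in(0,1/2)$, let $n=m^3$ and $M=\sigma=1$, and let all entries be observed. No polynomial-time estimator achieves $\mse\le m^{-1/2-\alpha}$ with probability $1-o(1)$, uniformly over the instances of Assumption~\ref{as:noise} in which $m-1$ donors have $\rho_a=0$.
\end{proposition}

On these instances \nvnn{} achieves $O(m^{-1}\log m)$ by Theorem~\ref{thm:sharp}(a). Under the conjecture, the $m^{-1/2}$ term is thus a computational limit in our model, although it is not a statistical one. The reduction, given in Appendix~\ref{app:hard}, uses unequal noise variances.

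\newpage
\appendix
\renewcommand{\thesection}{S.\arabic{section}}
\setcounter{equation}{0}
\renewcommand{\theequation}{E.\arabic{equation}}
\begin{center}\Large\bf Appendix to ``Nearest Neighbors without Distance Estimates''\end{center}

\section{Proof of Proposition~\ref{prop:agg}}\label{app:agg}

Fix a round and an expert, and drop their indices. Put $u=\theta-y$, $v=\theta-f$ and $g=f-y=u-v$. Each has absolute value at most $2M$, and
\[
R:=(X-y)^2-(X-f)^2=u^2-v^2+2g\epsilon .
\]
For $|s|\le\eta$, integrating over the noise gives $\E e^{sR}\le e^x$, where $x=sg(u+v)+2s^2M^2g^2$. We have $|x|\le4.05M|sg|\le1$. Since $e^x\le1+x+x^2$ on $[-1,1]$,
\begin{equation}\label{eq:mgf}
\E e^{sR}\le1+s(u^2-v^2)+20s^2M^2g^2\le1+s(u^2-v^2)+|s|g^2/4 .
\end{equation}

Take $s=\eta c$ and use $u^2-v^2=2gu-g^2$. Given the past, the factor that multiplies $\omega_e$ in this round has mean at most $1+2\eta p_tcgu$. The definition of $y$ gives $\sum_e\pi_e\omega_ec_eg_e=0$, and $u$ does not depend on $e$. Hence $\sum_e\pi_e\omega_e$ is a nonnegative supermartingale.

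Next take $s=-\eta c$ in \eqref{eq:mgf} and use $g^2\le2u^2+2v^2$. The reciprocal of the same factor has conditional mean at most
\[
1-\tfrac\eta2p_tc(u^2-3v^2)\le\exp\{-\tfrac\eta2p_tc(u^2-3v^2)\}.
\]
Put $G_e=\sum_tp_tc_{e,t}(u_t^2-3v_{e,t}^2)$. The final weights thus satisfy $\E[\omega_e^{-1}e^{\eta G_e/2}]\le1$.

By Markov's inequality, with probability at least $1-\delta$, both $\sum_e\pi_e\omega_e$ and $\sum_e\pi_e\omega_e^{-1}e^{\eta G_e/2}$ are at most $2/\delta$. Multiplying the two terms with index $e$ gives $\pi_e^2e^{\eta G_e/2}\le(2/\delta)^2$. Since $4/\eta=320M^2$, this is the claim. \qed

\section{A bound for mixtures of rules}\label{app:mix}

The next lemma is the main step. It gives the variance of a whole mixture of rules for roughly the price of selecting one rule.

\begin{lemma}\label{lem:mix}
Let Assumptions~\ref{as:noise} and \ref{as:target} hold. Fix a distribution $\nu$ on rules and a number $K\in[1,n]$. Put
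\[
w_{a,j}=\nu\{\phi(j)=a\},\qquad J=\Big\{j:\sum_aw_{a,j}<\tfrac12\Big\},\qquad\Omega=M^2\log(2n/\delta)\,\E_\nu|\phi| .
\]
Let $H=1$ if all $w_{a,j}\le1/K$, and $H=\log(2n)$ otherwise. With probability at least $1-\delta$,
\[
m\,\mse\le C\Gamma\Big\{\sum_{a,j}w_{a,j}\Delta_{a,j}^2+\sigma^2\sum_{a,j}w_{a,j}^2+\frac{\sigma^2m}K\Big\}+4M^2|J|+\frac{CH\Omega}p .
\]
\end{lemma}

\begin{proof}
Apply Proposition~\ref{prop:agg} at level $\delta/3$ to Steps 1 and 3 of the algorithm. In Step 1 we have $p_t=1$, the activities depend only on the fixed pattern, and the forecasts use only earlier rows. In Step 3 we condition on all donor data. The resulting inequalities hold for all experts at once. We may therefore average them over random experts \emph{with the data held fixed}.

Sums over $(a,j)$ below run over the observed donor entries. Clipping never increases the distance to $\theta_{i,j}$, and $|\phi|\ge1$ for every rule. Define
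\[
F_{a,j}=\sum_{b<a}w_{b,j},\qquad\beta_j=\sum_bw_{b,j}\Delta_{b,j}^2,\qquad
\xi_{a,j}=\sum_{b<a}w_{b,j}\epsilon_{b,j},\qquad\chi_j=\sum_bw_{b,j}\epsilon_{b,j}^2 .
\]

\emph{The target row.} Draw a triple in Step 3 from $\nu^{\otimes3}$. For $j\notin J$ it is active with probability at least $1/8$. It is active with a unique maximum at $a$ with probability $3w_{a,j}F_{a,j}^2$. It has a tied maximum at $a$ with probability at most $3w_{a,j}^2$. The mean of $\log(1/\pi_e)$ is $\log2+3\log(2n)\E_\nu|\phi|$. Each column in $J$ has squared error at most $4M^2$. Averaging, and using $p\le p_j\le\Gamma p$, gives
\begin{equation}\label{eq:target}
m\,\mse\le C\Gamma\Big\{T+\sum_j\beta_j+\sum_{a,j}w_{a,j}^2\epsilon_{a,j}^2\Big\}+4M^2|J|+\frac{C\Omega}p,
\end{equation}
where $T=\sum_{a,j}w_{a,j}F_{a,j}^2(Y_{a,j}-\theta_{i,j})^2$. It remains to bound $T$ and the noise terms.

\emph{The donors at one scale.} For an expert $e$ of Step 1, Proposition~\ref{prop:agg} and two uses of $(x+y)^2\le2x^2+2y^2$ give
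\begin{equation}\label{eq:expert}
\sum_{a,j}c_{a,j}(Y_{a,j}-\theta_{i,j})^2\le12\sum_{a,j}c_{a,j}(f_{a,j}-\theta_{i,j})^2+14\sum_{a,j}c_{a,j}\Delta_{a,j}^2+640M^2\log\frac6{\pi_e\delta}.
\end{equation}
Fix $(N,h)$ and draw the $2N$ rules independently from $\nu$. Write $P_{N,h}(w)=\PP\{\mathrm{Bin}(N,w)\ge h\}$. The two factors of the activity are independent, so Jensen's inequality gives
\[
P_{N,h}(w_{a,j})F_{a,j}^2\le\E_\nu c_{a,j}\le P_{N,h}(w_{a,j}).
\]
Let $U_r=X_{\psi_r(j),j}-\theta_{i,j}$ if $\psi_r(j)<a$, and $U_r=0$ otherwise. The squared factor in the activity cancels the denominator of the forecast. Hence
\begin{align*}
\E_\nu\big[c_{a,j}(f_{a,j}-\theta_{i,j})^2\big]
&\le P_{N,h}(w_{a,j})\,\E_\nu\Big(\frac1N\sum_rU_r\Big)^2\\
&\le P_{N,h}(w_{a,j})\Big\{(\E_\nu U_1)^2+\frac{\E_\nu U_1^2}N\Big\}
\le P_{N,h}(w_{a,j})\Big\{4\beta_j+2\xi_{a,j}^2+\frac{2\chi_j}N\Big\}.
\end{align*}
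The last step uses $(\E_\nu U_1)^2\le2\beta_j+2\xi_{a,j}^2$ and $\E_\nu U_1^2\le2\beta_j+2\chi_j$. The logarithm in \eqref{eq:expert} has mean $\log(24N/\delta)+2N\log(2n)\E_\nu|\phi|$. Therefore
\begin{equation}\label{eq:scale}
\sum_{a,j}P_{N,h}(w_{a,j})F_{a,j}^2(Y_{a,j}-\theta_{i,j})^2
\le C\sum_{a,j}P_{N,h}(w_{a,j})\Big\{\Delta_{a,j}^2+\beta_j+\xi_{a,j}^2+\frac{\chi_j}N\Big\}+CN\Omega .
\end{equation}

\emph{Summing over scales.} Let $N_*$ be the power of two in $[K,2K)$. If all $w_{a,j}\le1/K$, let $\mathcal S=\{(N_*,1)\}$. Otherwise let $\mathcal S$ also contain $(N,3)$ for every power of two $N\le N_*$. Then $|\mathcal S|\le CH$. We claim that every $w=w_{a,j}$ satisfies
\begin{equation}\label{eq:sums}
\frac w{16}\le\sum_{(N,h)\in\mathcal S}\frac{P_{N,h}(w)}N\le Cw,\qquad
\sum_{(N,h)\in\mathcal S}\frac{P_{N,h}(w)}{N^2}\le C\Big(w^2+\frac wK\Big).
\end{equation}
For the upper bounds, use $P_{N_*,1}(w)\le N_*w$ and $P_{N,3}(w)\le\min\{1,(Nw)^3\}$, and sum the geometric series on each side of $N=1/w$.

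For the lower bound, first suppose $N_*w\le4$, which always holds when all weights are at most $1/K$. Then $P_{N_*,1}(w)\ge1-e^{-N_*w}\ge N_*w/5$. If instead $N_*w>4$, some power of two $N\le N_*$ has $\mu:=Nw\in[4,8)$. Cantelli's inequality gives $1-P_{N,3}(w)\le\mu/\{\mu+(\mu-2)^2\}\le1/2$, so $P_{N,3}(w)/N\ge w/16$. This proves \eqref{eq:sums}.

Divide \eqref{eq:scale} by $N$ and sum over $\mathcal S$. By \eqref{eq:sums} and $\sum_aw_{a,j}\le1$,
\begin{equation}\label{eq:T}
T+\sum_{a,j}w_{a,j}^2\epsilon_{a,j}^2\le C\sum_j(\beta_j+Q_j)+CH\Omega,
\end{equation}
where
\[
Q_j=\sum_aw_{a,j}^2\epsilon_{a,j}^2+\sum_aw_{a,j}\xi_{a,j}^2+\big(\|w_{\cdot,j}\|_2^2+K^{-1}\big)\chi_j .
\]

\emph{The noise.} If $\sigma=0$, every $Q_j$ vanishes, so suppose $\sigma>0$. A variable $z$ that obeys the sub-Gaussian bound of Assumption~\ref{as:noise} satisfies
\begin{equation}\label{eq:square}
\E e^{z^2/(4\sigma^2)}=\E e^{zG/(\sqrt2\sigma)}\le\E e^{G^2/4}=\sqrt2,
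\end{equation}
where $G$ is an independent standard normal variable. In a nonzero column, $\xi_{a,j}/\|w_{\cdot,j}\|_2$ obeys that bound. Thus $Q_j$ is a nonnegative combination of squares of such variables, and its coefficients have sum $\alpha_j\le3\|w_{\cdot,j}\|_2^2+1/K\le4$. H\"older's inequality and \eqref{eq:square} give $\E e^{Q_j/(16\sigma^2)}\le2^{\alpha_j/8}$. The $Q_j$ are independent, so with probability at least $1-\delta/3$,
\[
\sum_jQ_j\le2\sigma^2\Big(3\sum_{a,j}w_{a,j}^2+\frac mK\Big)+16\sigma^2\log(3/\delta).
\]
The last term is at most $C\Omega$. Substitute this into \eqref{eq:T} and then into \eqref{eq:target}, and use $\Gamma\le1/p$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Given $\Theta$ and the donor pattern, the infimum in \eqref{eq:main} is deterministic. It is positive, because either $\Lambda(W)\ge1$, or $W=0$ and $\BB(W)=M^2$. It therefore suffices to prove the bound for one fixed $W$ that is within a factor $2$ of the infimum. If $W=0$, the bound follows from $\mse\le4M^2$. So assume $\Lambda:=\Lambda(W)\ge1$.

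We approximate $W$ by a mixture of short rules. Replace $g_a$ by $\min\{g_a,\|w_{a,\cdot}\|_\infty\}$, which leaves $W$ unchanged. Let $t_1<t_2<\cdots$ be the distinct levels of the nonzero columns, write $g_a(t_0)=0$, and put $k=\lceil4\log(2m)\rceil$.

Form a random list by joining one block for each level, in increasing order. Block $l$ contains donor $a$ a Poisson number of times, with mean $2k\{g_a(t_l)-g_a(t_{l-1})\}$. These counts are independent, and the order within a block is arbitrary. The expected length of the list is at most $2k\Lambda$.

Consider a nonzero column $j$ with $\tau_j=t_l$. For $a\in\cA(j)$, let $N_{a,j}$ count the copies of $a$ in the first $l$ blocks. Then $N_{a,j}$ is Poisson with mean $2kw_{a,j}$, and $\sum_{a\in\cA(j)}N_{a,j}$ is Poisson with mean $2k$. By Chernoff's bound, this sum is below $k$ with probability at most $e^{-k/4}\le1/(2m)$. Hence the event $\mathcal E$ that the sum is at least $k$ in every nonzero column has probability at least $1/2$.

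Let $\nu$ be the law of the rule whose list is drawn conditionally on $\mathcal E$ and whose $s$ is independent and uniform on $\{1,\dots,k\}$. In a nonzero column $j$ with $\tau_j=t_l$, this rule always selects a term from the first $l$ blocks. Thus $j\notin J$, and
\[
\nu\{\phi(j)=a\}\le\frac{\E[N_{a,j}\mid\mathcal E]}k\le4w_{a,j}.
\]
Also $\E_\nu|\phi|\le k+4k\Lambda\le5k\Lambda$.

Apply Lemma~\ref{lem:mix} with $K=n$. In a nonzero column, $\sigma^2/n\le\sigma^2\|w_{\cdot,j}\|_2^2$. A zero column of $W$ contributes at most $C\Gamma M^2$ to the bound, and this is covered by the second term of $\BB(W)$. We obtain
\[
\mse\le C\Gamma\{\BB(W)+\VV(W)\}+\frac{CM^2\log(2n)\log(2m)\log(2n/\delta)}{pm}\,\Lambda,
\]
which implies \eqref{eq:main}. \qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

(a) Let $\nu$ be the law of the rule with $s=1$ whose list consists of $\lceil|S|/K\rceil$ independent uniform draws from $S$. For each $j$,
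\[
\nu\{\phi(j)=\emptyset\}\le(1-K/|S|)^{|S|/K}\le1/e,
\]
so $J$ is empty. By symmetry, $\nu\{\phi(j)=a\}\le(W_S)_{a,j}\le1/K$. Also $|\phi|\le3|S|/K$. Lemma~\ref{lem:mix} applies with $H=1$ and gives the claim.

(b) Let $f\in[-M,M]^m$ be the vector of forecasts that expert $S$ makes on each row of $S^+$ in Step 2. It depends only on the earlier rows $S^-$. Under Assumption~\ref{as:random}, Proposition~\ref{prop:agg} applies to Step 2 with $p_t\in[p,\Gamma p]$. With probability at least $1-\delta/3$,
\[
\frac1K\sum_{a\in S^+}\|Z_{a,\cdot}-\theta_{a,\cdot}\|_2^2\le\frac{3\Gamma}K\sum_{a\in S^+}\|f-\theta_{a,\cdot}\|_2^2+\frac{CM^2\log(2n/\delta)}p .
\]
Applied to Step 3, the same proposition shows that, with probability at least $1-\delta/3$, every donor $a$ satisfies
\[
m\,\mse\le3\Gamma\|Z_{a,\cdot}-\theta_{i,\cdot}\|_2^2+CM^2\log(2n/\delta)/p .
\]
Averaging over $a\in S^+$ and using the triangle inequality, we get
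\begin{equation}\label{eq:random}
m\,\mse\le C\Gamma^2\big\{\|f-\theta_{i,\cdot}\|_2^2+m\rho_S+M^2\log(2n/\delta)/p\big\}.
\end{equation}

Let $N_j=|S^-\cap\cA(j)|$. The identity $\E[1+\mathrm{Bin}(k,p)]^{-1}=\{1-(1-p)^{k+1}\}/\{(k+1)p\}$ and stochastic domination give
\[
\E\frac{\mathbf 1\{N_j>0\}}{N_j}\le\frac2{pK},\qquad\E\frac{A_{b,j}}{N_j}\le\frac\Gamma K\quad(b\in S^-),
\]
with $0/0=0$. Conditioning on the indicators and using Jensen's inequality, we find
\[
\E(f_j-\theta_{i,j})^2\le M^2(1-p)^K+\frac{2\sigma^2}{pK}+\frac\Gamma K\sum_{b\in S^-}\Delta_{b,j}^2 .
\]
The variables $(f_j-\theta_{i,j})^2$ are independent and lie in $[0,4M^2]$. Any $U\in[0,1]$ satisfies $\E e^U\le e^{2\E U}$. So with probability at least $1-\delta/3$, their sum is at most twice its mean plus $4M^2\log(3/\delta)$. Substituting into \eqref{eq:random} proves the claim. \qed

\section{Proofs of Proposition~\ref{prop:denoise} and Corollary~\ref{cor:holder}}\label{app:cors}

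\emph{Proposition~\ref{prop:denoise}.} By \eqref{eq:square} and Markov's inequality, the ball contains $\theta_{i,\cdot}$ with probability at least $1-\delta$. On this event the projection does not increase the error, and it also ensures $\mse\le8\sigma^2+16\sigma^2\log(1/\delta)/m$.

Let $w$ attain the minimum, and put $\beta=\sum_{a=1}^nw_a\rho_a$ and $S'=\{1\le a\le n:\rho_a\le2\beta\}$. This set contains $i$, and it has $w$-mass at least $1/2$ by Markov's inequality. Hence $\|w\|_2^2\ge1/(4|S'|)$. If $S'=\{i\}$, the bound from the projection suffices. Otherwise apply Theorem~\ref{thm:sharp}(a) with $p=\Gamma=1$, $S=S'\setminus\{i\}$ and $K=|S|$. Here $\BB(W_S)\le2\beta$ and $1/K\le8\|w\|_2^2$. \qed

\medskip\noindent
\emph{Corollary~\ref{cor:holder}.} For $h\le1$, let $S=\{a:\|u_a-u_i\|_\infty\le h\}$. Given $u_i$, the donors fall in $S$ independently, each with the same probability $\mu\ge h^d$. Every $a\in S$ has $\Delta_{a,j}^2\le L^2h^{2\lambda}$.

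For (a), take $h=(nq)^{-1/(2\lambda+d)}$ and $K=nq\mu/2\ge(nq)^\gamma/2$. By Chernoff's bound, with probability at least $1-(m+1)e^{-nq\mu/8}\ge1-\delta$, we have $|S|\le2n\mu$ and $|S\cap\cA(j)|\ge K$ for all $j$. Then $|S|/K\le4/q$, and Theorem~\ref{thm:sharp}(a) gives the result.

For (b), take $h=(np)^{-1/(2\lambda+d)}$, so that $nph^d=(np)^\gamma$. With probability at least $1-\delta$, we have $|S|\ge nh^d/4\ge2$. Discard one member if $|S|$ is odd, and write $|S|=2K$. Then $pK\ge(np)^\gamma/16$. Apply Theorem~\ref{thm:sharp}(b) and use $(1-p)^K\le1/(pK)$. \qed

\section{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

\emph{Upper bounds.} Fix $t\ge0$ and let $W$ solve the program for $\Psi(D+t)$. Put $\ell_a=\|w_{a,\cdot}\|_\infty$ and $\tau_j=\|w_{\cdot,j}\|_\infty$. If $\sum_aw_{a,j}\ge1/2$, then $\sum_{a\in\cA(j)}\min(2\ell_a,2\tau_j)\ge1$. By continuity, some $\tau_j'\in(0,2\tau_j]$ satisfies $\sum_{a\in\cA(j)}\min(2\ell_a,\tau_j')=1$. In the other columns put $\tau_j'=0$.

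Then $w'_{a,j}=A_{a,j}\min(2\ell_a,\tau_j')$ is a neighbor weighting. It has $\|w'_{a,\cdot}\|_\infty\le2\ell_a$ and $\|w'_{\cdot,j}\|_2^2\le2\tau_j$, and it has at most $2\sum_j(1-\sum_aw_{a,j})_+$ zero columns. Consequently,
\begin{equation}\label{eq:lpupper}
\BB(W')+\VV(W')+\frac tm\Lambda(W')\le2\Psi(D+t)\qquad\text{whenever }D(\Theta)\le D .
\end{equation}

For $t=0$, the linear estimate with weights $W'$ gives the upper bound in (a). For $t=\kappa_\delta$ and $D=D(\Theta)$, Theorem~\ref{thm:main} and \eqref{eq:lpupper} give the first claim of (b). The estimator does not depend on $\delta$, and
\[
\Psi(D+\kappa_\delta)\le\{1+\log(1/\delta)\}^3\,\Psi(D+\kappa).
\]
Integrating this quantile bound over $\delta\in(0,1)$ gives the second claim.

\emph{Lower bound.} The quantity $m\Psi(D)$ is the minimum of $\sum_aD_a\ell_a+\sigma^2\sum_j\tau_j+M^2\sum_jv_j$ over nonnegative variables that satisfy
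\[
w_{a,j}\le\ell_a,\qquad w_{a,j}\le\tau_j\quad(a\in\cA(j)),\qquad v_j+\sum_{a\in\cA(j)}w_{a,j}\ge1 .
\]
By linear programming duality, there are nonnegative $x_{a,j}$ and $z_{a,j}$, indexed by the observed donor entries, and nonnegative $y_j$ such that
\[
\sum_jy_j=m\Psi(D),\qquad\sum_jx_{a,j}\le D_a,\qquad\sum_az_{a,j}\le\sigma^2,\qquad y_j\le M^2,\qquad y_j\le x_{a,j}+z_{a,j}.
\]
Put $h_j=\sqrt{y_j}$. Let $b_{a,j}=\min(\sqrt{x_{a,j}},h_j)$ on observed donor entries, and $b_{a,j}=0$ on the others. Draw independent uniform signs $s_j$, and set
\[
\theta_{i,j}=s_jh_j,\qquad\theta_{a,j}=s_j(h_j-b_{a,j}).
\]
Each such matrix has entries in $[-M,M]$ and satisfies $D(\Theta)\le D$. On observed entries, $(h_j-b_{a,j})^2\le h_j^2-b_{a,j}^2\le z_{a,j}$. So the observed donor entries of column $j$ have law $N(s_j\mu_j,\sigma^2I)$ with $\|\mu_j\|_2\le\sigma$.

With probability at least $1/2$ we have $A_{i,j}=0$, and then no other observation depends on $s_j$. In that case any guess of $s_j$ is wrong with probability at least $\Phi(-1)$, where $\Phi$ is the standard normal distribution function. If the sign of $\widehat\theta_{i,j}$ is wrong, the squared error is at least $h_j^2$. The Bayes risk is therefore at least $\frac12\Phi(-1)\Psi(D)\ge\Psi(D)/13$. \qed

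\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Split the columns into $R$ equal blocks, and the donors into $R$ groups of size $K2^r$. Observe group $l$ exactly on block $l$. In each block choose $r$ disjoint cells of $\lfloor1/p\rfloor$ columns.

There are $2^r$ vectors on a block that equal $M$ or $-M$ throughout each cell and vanish elsewhere. Give each of them to $K$ donors of the corresponding group, and set all other donor entries to zero. For the target row, draw an independent uniform sign for each of the $Rr$ cells. Let the row equal $M$ times that sign on the cell, and zero outside the cells.

Whatever the signs, exactly $K$ donors of each group agree with the target on their block. Let $S$ consist of these donors. Then $W_S$ has the stated properties.

The donor data do not depend on the signs. A cell is entirely unobserved in the target row with probability $(1-p)^{\lfloor1/p\rfloor}\ge1/4$. Its sign is then independent of the data, so each of its entries has expected squared error at least $M^2$. Since $\lfloor1/p\rfloor\ge1/(2p)$, the Bayes risk is at least $M^2Rr/(8pm)$. This calculation did not use the donor pattern. For $R=1$ the donors in $S$ equal the target in every column, which gives the last assertion. \qed

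\section{Proof of Proposition~\ref{prop:hard}}\label{app:hard}

Suppose that such an estimator exists. Take $k_n=m=o(\sqrt n)$ and $k_m=k=\lceil8m^{1/2-\alpha}\rceil=o(\sqrt m)$. Let $X$ be the $\pm1$ adjacency matrix of the graph. Run the estimator with each row $i$ as the target, and let $T_i$ index the $k$ largest coordinates of $\widehat\theta_{i,\cdot}$. Declare a planted subgraph if, for some $i$, at least $m$ rows of $X$ have sum at least $k/2$ over $T_i$. This test runs in polynomial time.

Under the null, Hoeffding's inequality and a union bound over all sets of $k$ columns and $m$ rows bound the error probability by $m^kn^me^{-mk/8}$, which tends to zero.

Under the alternative, condition on the planted set $S\times T$. Then $\Theta$ is the indicator matrix of $S\times T$, and each noise variable is zero or a uniform sign. Assumption~\ref{as:noise} holds, and a fixed $i\in S$ has $m-1$ donors with $\rho_a=0$. With probability $1-o(1)$, we thus have $\|\widehat\theta_{i,\cdot}-\theta_{i,\cdot}\|_2^2\le k/8$.

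Pair the elements of $T\setminus T_i$ with those of $T_i\setminus T$. Each pair contributes at least $1/2$ to the squared error, because $(1-x)^2+y^2\ge1/2$ when $y\ge x$. Hence $|T_i\setminus T|\le k/4$, and every row in $S$ has sum at least $k/2$ over $T_i$. Both error probabilities tend to zero, which contradicts the conjecture. \qed

\end{document}
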